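# Which Distribution Distances Save Communication in Federated Learning? A Worst-Case Classification of Integral Probability Metrics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distribution regularization makes non-IID clients close in a chosen distance, usually the maximum mean discrepancy (MMD). We study what this closeness is worth in bits, for every integral probability metric $D$. The clients lie within distance $\Delta$ of their mixture, a model has $d$ bits, and the target excess risk is $\Delta/\rho$. Costs are worst-case over $\Delta$ and over all losses, convex or not, in the unit witness ball of $D$. Computation and shared randomness are free. Our main result concerns protocols whose messages do not depend on the loss. Their cost is determined, up to polynomial factors, by a number $\kappa$ that measures how far $D$ is from an $L_p$ distance between mean embeddings with $1<p\le2$. One round with $\tilde O(\kappa^2d\rho^2)$ bits in total suffices for any number of clients. For fixed $\rho>1/2$, every such protocol needs $\Omega(\kappa^{1/3})$ bits, whatever the number of rounds. For protocols that know the loss and infinite-dimensional $D$, the optimal exponent of $\rho$, allowing factors polynomial in $d$ and the number of clients, is the conjugate $q$ of the Rademacher type of the witness space. If $q=\infty$, the cost is exponential in $d$ once $\rho\ge14$. MMD has the smallest possible values, $\kappa=1$ and $q=2$.**

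## I. Introduction

In federated learning (FL), clients train a common model without pooling their data [1]. Communication is scarce, and the clients' distributions differ. The two difficulties are linked, since clients with identical distributions would not need to communicate.

Wang *et al.* [2] act on the distributions themselves. They penalize the MMD [3] between the clients' features, and their algorithms rFedAvg and rFedAvg+ evaluate the penalty by exchanging mean embeddings. Their convergence rate is that of FedAvg with larger constants, so it does not show a benefit from alignment. They also present MMD only as a proof-of-concept choice. This leaves three questions. How much communication does alignment save? Which distances are worth aligning? Could some other summary work where mean embeddings do not?

We answer these questions, in the worst case, for all integral probability metrics (IPMs) [4]. This family includes MMD, total variation, and the Wasserstein-1 and Kolmogorov distances. We assume that the clients are already aligned to within $\Delta$, and that the loss lies in the unit witness ball of the metric. A client can then reach excess risk $2\Delta$ alone. We count the bits needed to reach $\Delta/\rho$ with a $d$-bit model, uniformly in $\Delta$.

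Our contributions are the following.

- **Mean embeddings suffice.** We define a distortion $\kappa\ge1$ of the metric from an $L_p$ distance between mean embeddings. For $\rho\ge1$, one round with $O(\kappa^2d\rho^2\log^2(2\kappa\rho))$ bits in total suffices. The messages are sent before the loss is known (Theorem 1).
- **Mean embeddings are necessary.** Suppose that $s$ bits, exchanged in any number of rounds before the loss is known, improve on $2\Delta$ by a fixed factor. Then $\kappa=O(s^3)$, even if the only tasks are choices between two models (Theorem 2). The proof extracts a feature map from an arbitrary protocol.
- **The exponent when the loss is known.** Every infinite-dimensional IPM has an exponent $q\in[2,\infty]$ such that the cost is $\Omega(d\min\{(\rho/13)^q,2^{d/3}\})$ for large $d$ and $\rho\ge14$. For $N$ clients, $O(N^3d^2\rho^{q'})$ bits suffice for each $q'>q$ (Theorem 3). The lower bound uses tasks without convexity.

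## II. Related Work

**Similarity in Federated Learning.** Arjevani and Shamir [5] bound the number of rounds for quadratic objectives with similar coefficients. Their multi-round lower bounds restrict the form of the algorithm. Later methods exploit similar Hessians [6] or correct client drift [7]. Alignment methods such as [2], [8] exchange statistics of the data, and compressive learning trains from random-feature sketches [9].

We place the similarity assumption on the distributions, and our lower bounds allow arbitrary messages.

**Compression with Side Information.** Alon and Klartag [10] give optimal encodings of Euclidean inner products. Davies *et al.* [11] and Mayekar *et al.* [12] estimate means with an error that depends on the distance between the parties' vectors.

The Hilbert case of Theorem 1 is close to these results. Our protocol combines their modular and correlated quantization with syndrome coding [13] and stable projections [14]. This keeps the exponent of $\rho$ at $2$ for all $p\in(1,2]$, with no dependence on dimension.

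**Sketching and Embedding.** Andoni, Błasiok and Filtser [15] ask how the geometry of a norm governs the cost of estimating its duality pairing. They nearly characterize the one-way cost for symmetric norms, in a model without side information. We borrow their use of Hahn–Banach extensions for decoding.

The closest work is that of Andoni, Krauthgamer and Razenshteyn [16]. They show that a norm whose *distances* can be estimated from short sketches embeds in $\ell_p$ for $p<1$. Our Lemma 4 follows their strategy, which uses random sums, information complexity [17], [18], convex duality and symmetrization [19]. Like them, we finish with Nikishin's argument [20].

Our hypothesis and conclusion both differ from theirs. A learning protocol need only work on close inputs and never estimates a distance. We obtain an embedding in $L_p$ with $p>1$, with no dimension factor. The two problems have different answers: $\ell_1^M$ has constant-size distance sketches, but its $\kappa$ is $\Theta(\log M)$.

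## III. Federated Learning with Aligned Distributions

### A. Distances, Clients and Tasks

Let $Z$ be a set of data points. A point contains everything that the loss reads, including the label. Distributions are finitely supported, so they are weighted datasets. Let $X$ be the space of finitely supported signed measures on $Z$ with total mass zero, and write $\langle g,x\rangle=\sum_zg(z)x(z)$.

An IPM is a finite-valued distance $D(P,Q)=\sup_{g\in\mathcal G}|\mathbb E_Pg-\mathbb E_Qg|$. Equivalently, $D(P,Q)=\|P-Q\|$ for a seminorm on $X$. The *witness space* $X^*$ consists of the functions on $Z$, modulo constants, for which
$$\|g\|_*=\sup\{\langle g,x\rangle:\|x\|\le1\}$$
is finite. This is the kernel Hilbert space norm for MMD and the Lipschitz constant for Wasserstein-1. We call $D$ infinite-dimensional if $X^*$ is.

There are $N$ clients with distributions $P_k$ and public weights $\pi_k$ summing to one. They are *$\Delta$-aligned* if $D(P_k,\bar P)\le\Delta$ for all $k$, where $\bar P=\sum_k\pi_kP_k$. For MMD and equal weights, $D(P_k,\bar P)^2$ is the penalty of rFedAvg+ times $(1-1/N)^2$.

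A *task* is a set $W$ of at most $2^d$ models, $d\ge1$, together with a loss satisfying $\|\ell(w,\cdot)\|_*\le1$ for all $w\in W$. This condition says exactly that $D$ bounds the change in risk between any two distributions. Put
$$F_k(w)=\mathbb E_{P_k}\ell(w,\cdot),\qquad F=\sum_k\pi_kF_k .$$
Continuous models reduce to this case. If $F$ is $G$-Lipschitz on the unit ball of $\mathbb R^n$, a net gives $d=\lceil n\log_2(1+2G/\varepsilon)\rceil$ at an extra error $\varepsilon$.

### B. Communication Cost

The clients know $D$, $\Delta$, $d$ and $\rho$. They have unlimited computation and shared randomness, and they broadcast bits through the server. The cost is the worst-case total number of bits. Client 1 must output $\hat w$ such that, with probability at least $2/3$,
$$F(\hat w)\le\min F+\varepsilon,\qquad \varepsilon=\Delta/\rho .$$
Since $|F-F_1|\le\Delta$, no communication is needed for $\rho\le1/2$.

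A *task-aware* protocol may depend on the task. A *task-agnostic* protocol finishes communicating before client 1 is told the task, which is fixed independently of the randomness.

For two clients of equal weight, let $C_{\rm aw}(d,\rho)\le C_{\rm ag}(d,\rho)$ be the optimal costs in the two models. Both are taken in the worst case over tasks, aligned clients and $\Delta>0$. The supremum over $\Delta$ requires that tighter alignment give proportionally higher accuracy at the same cost. Lower bounds extend to every even $N$ by duplicating clients.

### C. Mean-Embedding Distortion

Let $c_p(D)$ be the infimum of all $c\ge1$ for which some feature map $\phi$ from $Z$ to some $L_p$ space satisfies
$$D(P,Q)\le\|\mathbb E_P\phi-\mathbb E_Q\phi\|_p\le c\,D(P,Q)\quad\text{for all }P,Q. \tag{1}$$
Define
$$\kappa=\kappa(D)=\inf_{1<p\le2}\frac{c_p(D)}{p-1}\in[1,\infty].$$
Every MMD has $\kappa=1$.

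## IV. Learning Algorithms

### A. Preliminaries: Random Features

When $\kappa<\infty$, Lemma 1 provides $r\in(1,2]$, $K\ge1$ and a random function $\zeta:Z\to\mathbb R$ with
$$\|x\|\le\mathbb E|\langle\zeta,x\rangle|\le(\mathbb E|\langle\zeta,x\rangle|^r)^{1/r}\le K\|x\|\qquad(x\in X). \tag{2}$$
If $\|g\|_*\le1$, the map $\langle\zeta,x\rangle\mapsto\langle g,x\rangle$ is a well-defined functional of norm at most one on a subspace of $L_1$. By Hahn–Banach there is a measurable $a_g$ with
$$|a_g|\le1,\qquad\langle g,x\rangle=\mathbb E[a_g(\zeta)\langle\zeta,x\rangle]. \tag{3}$$

### B. A One-Round Task-Agnostic Algorithm

**Basic Idea.** The clients round their mean features on a shared, randomly shifted, very coarse grid. Aligned clients then disagree in few coordinates. A short message locates the disagreements, and (3) turns them into an estimate of $F-F_1$.

**Algorithm Details.** Set
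$$\nu=2K\Delta,\qquad\lambda=\nu/\varepsilon,\qquad m=\lceil(16\lambda)^{1/(r-1)}\rceil,$$
and let $t$ be the least integer with $t!\ge16\lambda$. Fix a coloring $\chi$ of $\mathbb Z_3^m$ in which distinct words at Hamming distance at most $2t$ have different colors. Greedy coloring uses at most $(2m+1)^{2t}$ colors.

> **Algorithm 1.** Run $\lceil C_0\lambda^2d\rceil$ independent blocks in parallel, where $C_0$ is a large absolute constant. In each block:
>
> 1. Publicly draw a client $k\sim\pi$, independent copies $\zeta_1,\dots,\zeta_m$ of $\zeta$, and independent uniform shifts $U_1,\dots,U_m\in[0,1]$. The word of client $j$ is $Q_j(i)=\lfloor\mathbb E_{P_j}\zeta_i/(m\nu)+U_i\rfloor\bmod3$.
> 2. Client $k$ broadcasts $\chi(Q_k)$.
> 3. Client 1 seeks $\hat e\in\{-1,0,1\}^m$ with at most $t$ nonzero entries and $\chi(Q_1+\hat e)=\chi(Q_k)$. There is at most one. If there is none, it sets $\hat e=0$.
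> 4. Once told the task, client 1 forms $Y(w)=\nu\sum_ia_{\ell(w,\cdot)}(\zeta_i)\hat e_i$.
>
> Client 1 outputs a minimizer of $F_1$ plus the average of $Y$ over the blocks.

### C. An Interactive Task-Aware Algorithm

**Basic Idea.** The clients maintain public estimates of the differences $G_j=F_j-F_1$, and each proposes a model for its corrected objective. The corrections average to zero, like the control variates of [7]. Either some proposal is good, or it exposes a wrong estimate, which is updated by halving [21].

**Algorithm Details.** Set $\delta=\varepsilon/8$. Let $\mathcal C$ be a finite $\delta$-cover, in the supremum norm on $W$, of the functions $w\mapsto\langle\ell(w,\cdot),x\rangle$ with $\|x\|\le2\Delta$.

> **Algorithm 2.** Start with $\mathcal C_j=\mathcal C$ for all $j$, and repeat:
>
> 1. Let $m_j$ be a pointwise median of $\mathcal C_j$, and let $\bar m=\sum_j\pi_jm_j$. Each client $k$ broadcasts a minimizer $w_k$ of $F_k-m_k+\bar m$.
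> 2. For each $k$, each client $j$ broadcasts $\lfloor F_j(w_k)/\delta\rfloor$ modulo $\lceil32\rho\rceil+3$. Since $|G_j|\le16\rho\delta$, this determines public numbers $\hat G_{jk}$ within $\delta$ of $G_j(w_k)$.
> 3. If some $|\hat G_{jk}-m_j(w_k)|>2\delta$, delete from $\mathcal C_j$ all $f$ with $|f(w_k)-\hat G_{jk}|>2\delta$. Otherwise stop, and let client 1 output the $w_k$ that minimizes $F_1(w_k)+\sum_j\pi_j\hat G_{jk}$.

**Remarks.** We bound only the communication of these algorithms. We make no claim about running time or privacy.

## V. Theoretical Analysis

### A. Notations and Standard Facts

The variables $\sigma_i$ are independent uniform signs. A space has *type* $p$ if $\mathbb E\|\sum_i\sigma_ix_i\|\le C(\sum_i\|x_i\|^p)^{1/p}$ for some $C$ and all finite families. Let $p_*\in[1,2]$ be the supremum of the types $p\le2$ of $X^*$. Define $q\in[2,\infty]$ by $1/p_*+1/q=1$.

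**F1 (Bochner–Kolmogorov).** Let $\psi$ be positive definite on $X$ and continuous on finite-dimensional subspaces, with $\psi(0)=1$. Then $\psi(x)=\mathbb Ee^{i\langle\zeta,x\rangle}$ for a random function $\zeta:Z\to\mathbb R$.

**F2 [18].** The Hellinger distance, given by $h^2(\Pi,\Pi')=1-\langle\sqrt\Pi,\sqrt{\Pi'}\rangle$, is a metric, and $\mathrm{TV}^2\le2h^2$. If a uniform bit selects $\Pi$ or $\Pi'$, its mutual information with a sample is at least $h^2(\Pi,\Pi')$ bits.

**F3 (see [22]).**

- (a) $X$ has some type greater than one if and only if $X^*$ does.
- (b) (Maurey) In a space of type $p$, every convex combination of points in the unit ball is within $O(k^{1/p-1})$ of an average of $k$ of them, with repetition allowed.
- (c) (Maurey–Pisier) If $X^*$ is infinite-dimensional, then for each $M$ it contains $g_1,\dots,g_M$ with $\frac12\|c\|_{p_*}\le\|\sum_ic_ig_i\|_*\le\|c\|_{p_*}$ for all $c\in\mathbb R^M$.

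**F4 [23].** Deciding whether two subsets of $[n]$ intersect, with shared randomness and error $1/3$, takes $\Omega(n)$ bits.

### B. Mean Embeddings Suffice

**Lemma 1.** *If (1) holds with $1<p\le2$, then (2) holds with $r=(1+p)/2$ and $K=O(c)$.*

*Proof.* The function $x\mapsto\exp(-\|\langle\phi,x\rangle\|_p^p)$ is positive definite because $p\le2$. By F1 there is a $\zeta$ such that $\langle\zeta,x\rangle$ has the law of $\|\langle\phi,x\rangle\|_pS$, where $S$ is standard symmetric $p$-stable. For $0<a<p$,
$$\mathbb E|S|^a=\frac{2^a\,\Gamma((1+a)/2)\,\Gamma(1-a/p)}{\sqrt\pi\,\Gamma(1-a/2)}.$$
Hence $\mathbb E|S|$ and $\mathbb E|S|^r$ are both $\Theta(1/(p-1))$, and $(\mathbb E|S|^r)^{1/r}=O(\mathbb E|S|)$. Divide $\zeta$ by $\mathbb E|S|$. □

**Theorem 1.** *Let $\kappa<\infty$ and $\rho\ge1$. For any number of $\Delta$-aligned clients and every task, Algorithm 1 has excess risk at most $\Delta/\rho$ with probability at least $2/3$. It is task-agnostic and uses one round with*
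$$O\big(\kappa^2d\rho^2\log^2(2\kappa\rho)\big)$$
*bits in total. The implied constant is absolute.*

*Proof.* Choose $p,c$ in (1) with $c/(p-1)\le2\kappa$, and apply Lemma 1. Fix $w$ and a block, and condition on $k$. Put $y_i=\langle\zeta_i,P_k-P_1\rangle$, so that $\mathbb E|y_i|^r\le\nu^r$. Let $e\in\{-1,0,1\}^m$ represent $Q_k-Q_1$.

If $|y_i|\le m\nu$, then $e_i\in\{0,\operatorname{sign}y_i\}$ and $\mathbb E[e_i\mid\zeta_i]=y_i/(m\nu)$. Otherwise $|m\nu e_i-y_i|\le2|y_i|$. By (3), the mean of $Y'=\nu\sum_ia_{\ell(w,\cdot)}(\zeta_i)e_i$ differs from $F_k(w)-F_1(w)$ by at most
$$2\,\mathbb E\big[|y_1|\mathbf 1_{|y_1|>m\nu}\big]\le2\nu m^{1-r}\le\varepsilon/8 .$$

In both cases $\Pr(e_i\ne0\mid\zeta_i)\le|y_i|/(m\nu)$. So the number $H$ of nonzero $e_i$ is binomial with mean at most one. If $H\le t$, then $\hat e=e$. Therefore
$$|Y(w)|\le\nu\min(H,t),\qquad|Y(w)-Y'|\le2\nu H\mathbf 1_{H>t}.$$
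Since $\mathbb E[H\mathbf 1_{H>t}]\le(t+1)\mathbb E\binom H{t+1}\le1/t!$, decoding adds a bias of at most $\varepsilon/8$.

After averaging over $k$, the mean of $Y(w)$ is within $\varepsilon/4$ of $F(w)-F_1(w)$. Also $\mathbb EY(w)^2\le2\nu^2$ and $|Y(w)|\le\nu t$, where $t=O(\log\lambda)$. By Bernstein's inequality and a union bound, $O((\lambda^2+\lambda t)d)=O(\lambda^2d)$ blocks estimate $F-F_1$ within $\varepsilon/2$ on all of $W$ with probability at least $2/3$. The output then has excess risk at most $\varepsilon$.

Each block costs $O(t\log m)=O(\log^2\lambda/(p-1))$ bits. The bound follows from $\lambda=O(c\rho)$, $c\le2\kappa$ and $c^2/(p-1)\le4\kappa^2$. □

### C. Mean Embeddings Are Necessary

In this subsection, assume that $C_{\rm ag}(1,\rho)\le s$ for an integer $s\ge1$ and some $\rho>1/2$. Put $\gamma=1/(2\rho)<1$. Write $R$ for the shared randomness and $T$ for the transcript. We may assume that all coins are public and that the protocol stops after $s$ bits on every input.

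We first restate the protocol as a game on vectors. From the game we derive a type inequality and a positive definite function. Together these give the feature map.

**Lemma 2.** *For each finite $V\subset X$ there is an $s$-bit protocol on inputs $(u,v)\in V\times V$ with the following property. Let $\|g\|_*\le1$ and $b\in\mathbb R$, and suppose that*
$$\|u-v\|\le1,\qquad|\langle g,u+v\rangle-b|>\gamma .$$
*Then the first party, told $(g,b)$ after the run, outputs the sign of $\langle g,u+v\rangle-b$ with probability at least $2/3$.*

*Proof.* Let $P_0$ be uniform on a finite set containing the supports of the vectors in $V$. For small $\tau>0$, each $P_0+\tau v$ is a distribution. Run the protocol for $\Delta=\tau/2$ on $P_0+\tau u$ and $P_0+\tau v$. Use the task
$$W=\{\pm1\},\qquad\ell(w,z)=w\big(g(z)-\mathbb E_{P_0}g-\tau b/2\big).$$
Here $F(w)=w\tau(\langle g,u+v\rangle-b)/2$. The wrong model has excess risk greater than $\tau\gamma=\varepsilon$. □

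**Lemma 3.** *There is a $p\in(1,2)$ with $1/(p-1)=O_\rho(s)$ such that every finite family in $X$ satisfies*
$$\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|\le5\Big(\sum_i\|x_i\|^p\Big)^{1/p}.$$

*Proof.* Let $\theta_M$ be the least constant such that
$$\mathbb E\Big\|\sum_{i\le M}\sigma_ix_i\Big\|^2\le\theta_M^2\,M\sum_{i\le M}\|x_i\|^2$$
for all $x_1,\dots,x_M$. Splitting vectors into groups, and giving each group an extra random sign, shows that $\theta_{MM'}\le\theta_M\theta_{M'}$.

Discard null vectors and write $x_i=c_iv_i$ with $c_i=\|x_i\|$. Apply Lemma 2 to $V=\{0,v_1,\dots,v_M\}$ with $b=0$. Let $T_i$ be the transcript on $(0,v_i)$, and let $o(R,T_i,g)\in\{\pm1\}$ be the output.

Put $\beta=1-(1-\gamma)/4$ and $c=3(1-\gamma)/4$. For all $\|g\|_*\le1$,
$$|\langle g,v_i\rangle-c\,\mathbb E_R\,o(R,T_i,g)|\le\beta .$$
Indeed, if $|\langle g,v_i\rangle|\le\gamma$, the left side is at most $\gamma+c=\beta$. Otherwise the two terms have the same sign and the second has size between $c/3$ and $c$. The left side is then at most $\max(1-c/3,c)=\beta$.

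For each sign vector $\sigma$, take $g$ to be a norming functional of $\sum_i\sigma_ix_i$. Grouping the indices by transcript gives
$$\Big\|\sum_i\sigma_ix_i\Big\|\le\beta\sum_ic_i+\mathbb E_R\sum_T\Big|\sum_{i:T_i=T}\sigma_ic_i\Big| .$$
The protocol is task-agnostic, so the groups do not depend on $g$ or $\sigma$. There are at most $2^s$ groups. By Cauchy–Schwarz, the last term has $L_2(\sigma)$ norm at most $2^{s/2}(\sum_ic_i^2)^{1/2}$. Hence
$$\theta_M\le\beta+\sqrt{2^s/M}.$$

Set $M_0=\lceil64\cdot2^s/(1-\gamma)^2\rceil$ and $\theta=1-(1-\gamma)/8$, so that $\theta_{M_0}\le\theta$. Define $\alpha\in(0,1)$ by $\theta=M_0^{-\alpha}$. Then $1/\alpha=O_\rho(s)$.

Take $M$ vectors in the unit ball, where $M_0^j\le M<M_0^{j+1}$. Split them into at most $2M/M_0^j$ groups of size $M_0^j$, padding with zeros. Since $\theta\ge7/8$,
$$\mathbb E\Big\|\sum_{i\le M}\sigma_ix_i\Big\|\le2M\theta^j\le\tfrac52M^{1-\alpha}. \tag{4}$$

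Finally, let $1/p=1-\alpha/2$. Sort an arbitrary finite family by decreasing norm and pad it with zeros. Apply (4) to each range $2^j\le i<2^{j+1}$, and then use Hölder's inequality:
$$\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|\le\tfrac52\sum_{j\ge0}2^{-j\alpha/2}\,2^{j/p}\|x_{2^j}\|\le\tfrac52\,2^{\alpha/2}\Big(\sum_j2^j\|x_{2^j}\|^p\Big)^{1/p}.$$
The last sum is at most $2\sum_i\|x_i\|^p$. □

**Lemma 4.** *Let $\eta=(1-\gamma)/5$ and $A=96s/\eta$. There is a positive definite $\psi:X\to[0,1]$ with $\psi(0)=1$ such that*
$$\psi(x)\le1-2^{-8}\quad\text{whenever }\|x\|=1-2\eta, \tag{5}$$
$$1-\psi(y)\le A\|y\|\quad\text{for all }y\in X. \tag{6}$$

*Proof.* Let $\mathcal K$ be the set of positive definite $\psi:X\to[0,1]$ that satisfy $\psi(0)=1$ and (5). It is convex, and compact under pointwise convergence. Fix a finitely supported probability measure $\mu$ on $X$, a number $a>\mathbb E_\mu\|y\|$, and $\delta>0$. We first construct $\psi\in\mathcal K$ with
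$$\mathbb E_\mu[1-\psi(y)]\le Aa+\delta. \tag{7}$$

*Step 1: Add noise.* The support of $\mu$ generates a group isomorphic to some $\mathbb Z^n$. Choose a finite box $\Phi$ in this group with $|\Phi\cap(\Phi-y)|\ge(1-\delta)|\Phi|$ for all $y\in\operatorname{supp}\mu$. Put $m=\lfloor\eta/(24a)\rfloor+1$. Let $V$ consist of the elements of $\Phi+\Phi-\Phi$ plus sums of at most $m$ elements of $\operatorname{supp}\mu$. Take the protocol of Lemma 2 for $V$.

Let $\xi=\sum_{i=2}^mb_iy_i$, with independent $y_i\sim\mu$ and independent uniform bits $b_i$. Then $\mathbb E\|\xi\|\le\eta/48$. So $\xi$ and an independent copy $\xi'$ both have norm at most $\eta$ with probability at least $23/24$. Let $\Pi_{u,v}$ be the law of $(R,T)$ on the input $(u+\xi,v+\xi')$, and put
$$H(u,v)=h^2(\Pi_{u,u},\Pi_{v,v}).$$

Given $R$, the probability of $T$ under $\Pi_{u,v}$ factors as $f_u(T)f'_v(T)$. Thus $1-H(u,v)=\mathbb E_R\sum_T\sqrt{f_uf_vf'_uf'_v}$. This identity and the inequality $\sqrt{f_uf_v}\le(f_u+f_v)/2$ give, as in [18],
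$$H(u,v)=h^2(\Pi_{u,v},\Pi_{v,u}),\qquad H(u,v)\ge\tfrac12h^2(\Pi_{u,u},\Pi_{u,v}). \tag{8}$$

*Step 2: Long displacements change the transcript.* Let $u\in\Phi$ and $x\in\Phi-\Phi$ with $\|x\|=1-2\eta$. Let $g$ be a norming functional of $x$, and let $b=2\langle g,u\rangle$. When both noises have norm at most $\eta$, the inputs $(u+\xi,u\pm x+\xi')$ satisfy the promise of Lemma 2, because $1-4\eta>\gamma$. The first party therefore identifies the sign $\pm$ with probability at least $23/36$.

Given $(R,T)$, the inputs consistent with the transcript form a rectangle. So the conditional law of $\xi$ is the same for both signs, and the output is obtained from $(R,T)$ by the same channel. Hence $\mathrm{TV}(\Pi_{u,u+x},\Pi_{u,u-x})\ge10/36>1/4$. By F2 and the triangle inequality,
$$h^2(\Pi_{u,u},\Pi_{u,u+x})+h^2(\Pi_{u,u},\Pi_{u,u-x})\ge2^{-6}.$$
By (8),
$$H(u,u+x)+H(u,u-x)\ge2^{-7}. \tag{9}$$

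*Step 3: Short displacements change it little.* For $u\in\Phi$, run the protocol on $u+\xi$ and $u+\sum_{i=1}^mb_iy_i$. The variables $\mathbf b=(b_i)$ and $\mathbf y=(y_i)$ in the second input are drawn afresh. By independence,
$$s\ge I(\mathbf b;T\mid R,\mathbf y)\ge\sum_iI(b_i;T\mid R,\mathbf y)\ge\sum_iI(b_i;T\mid R,y_i).$$
Given $y_i=y$, the bit $b_i$ selects between the laws $\Pi_{u,u}$ and $\Pi_{u,u+y}$. By F2,
$$\mathbb E_\mu h^2(\Pi_{u,u},\Pi_{u,u+y})\le s/m .$$
The same holds with the parties exchanged. The identity in (8) and the triangle inequality give
$$\mathbb E_\mu H(u,u+y)\le4s/m\le Aa. \tag{10}$$

*Step 4: Average over positions.* For $x\in X$, define
$$\psi(x)=\frac1{|\Phi|}\sum_{u\in\Phi\cap(\Phi-x)}\big(1-H(u,u+x)\big).$$
This is the normalized autocorrelation of the Hilbert-valued function $u\mapsto\mathbf 1_\Phi(u)\sqrt{\Pi_{u,u}}$. It is therefore even and positive definite. It takes values in $[0,1]$, equals one at zero, and vanishes outside $\Phi-\Phi$.

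For $x$ as in Step 2, (9) gives $\psi(x)+\psi(-x)\le2-2^{-7}$, since the omitted summands are nonnegative. So $\psi\in\mathcal K$. The choice of $\Phi$ and (10) give (7).

*Step 5: Remove the dependence on $\mu$.* Letting $\delta\downarrow0$ and $a\downarrow\mathbb E_\mu\|y\|$ shows that
$$\min_{\psi\in\mathcal K}\mathbb E_\mu\big[1-\psi(y)-A\|y\|\big]\le0$$
for every finitely supported $\mu$. By the minimax theorem, for each finite subset of $X$ some $\psi\in\mathcal K$ satisfies (6) on that subset. Compactness gives one $\psi$ for all of $X$. □

**Theorem 2.** *For every IPM and every $\rho>1/2$, if $C_{\rm ag}(1,\rho)\le s$ with $s\ge1$, then $\kappa\le C_\rho s^3$. The constant $C_\rho$ depends only on $\rho$.*

*Proof.* The function $\psi$ of Lemma 4 is continuous, by (6) and positive definiteness. By F1, $\psi(x)=\mathbb E\cos\langle\zeta,x\rangle$ for a random $\zeta$. The truncation inequality for characteristic functions gives
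$$\Pr(|\langle\zeta,x\rangle|>t)\le\frac t2\int_{-2/t}^{2/t}(1-\psi(ux))\,du\le\frac{2A\|x\|}t .$$

We improve this tail by Nikishin's argument [20]. Take $p$ from Lemma 3 and put $L=20\cdot2^{10}A$. A randomly signed sum of real numbers is, in absolute value, at least its largest term with probability at least $1/2$. So whenever $\sum_i\|x_i\|^p\le1$,
$$\Pr\Big(\sup_i|\langle\zeta,x_i\rangle|>L\Big)\le\frac{4A}L\,\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|\le2^{-10}. \tag{11}$$
The bound $2^{-10}$ extends to countable families by monotone convergence.

Call an event $E$ of positive probability *bad* if some $x$ satisfies $\|x\|^p\le\Pr(E)$ and $|\langle\zeta,x\rangle|>L$ on $E$. A maximal family of disjoint bad events is countable. By (11), its union has probability at most $2^{-10}$. The complement $\Omega'$ contains no bad event. Applying this to the vector $Lx/t$ gives
$$\Pr\big(\Omega'\cap\{|\langle\zeta,x\rangle|>t\}\big)\le(L\|x\|/t)^p .$$
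For $r=(1+p)/2$, integration yields
$$\mathbb E\big[\mathbf 1_{\Omega'}|\langle\zeta,x\rangle|^r\big]\le\frac p{p-r}(L\|x\|)^r .$$

In the other direction, let $\|x\|=1-2\eta$. By (5) and $|u|\ge1-\cos u$,
$$\mathbb E\big[\mathbf 1_{\Omega'}|\langle\zeta,x\rangle|\big]\ge2^{-8}-2\cdot2^{-10}\ge2^{-9}\|x\| .$$
By homogeneity, the bound $2^{-9}\|x\|$ holds for all $x$.

Fix $z_0\in Z$. The feature map $\phi(z)=2^9\,\mathbf 1_{\Omega'}(\zeta(z)-\zeta(z_0))$ satisfies (1) in $L_r$ with $c=O(L/(p-1))$. Since $r-1=(p-1)/2$, we get $\kappa=O(L/(p-1)^2)=O_\rho(s^3)$. □

### D. Protocols That Know the Task

The next lemma is a case of the entropy duality of Artstein, Milman, Szarek and Tomczak-Jaegermann [24]. We include a proof by their method of convex separation.

**Lemma 5.** *Let $q<q'<\infty$ and $0<\delta\le1$, and let $g_1,\dots,g_n$ lie in the unit ball of $X^*$. The set $\{(\langle g_w,x\rangle)_{w\le n}:\|x\|\le1\}$ has a $\delta$-cover in $\ell_\infty^n$ of size $\exp(O(\delta^{-q'}\log2n))$. The constant depends on $D$ and $q'$.*

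*Proof.* Let $B$ be the unit ball of $X$, and let $U=\{x:\max_w|\langle g_w,x\rangle|\le1\}$. Let $|\cdot|$ be the gauge of $\frac12B+\delta U$, so that $|x|\le2\|x\|$. We bound the size $M$ of a finite subset of $B$ whose points are at mutual $|\cdot|$-distance at least one.

By F3(a,b) there is a constant $k_0$ such that every convex combination of points in $B$ is within $|\cdot|$-distance $1/8$ of an average of $k_0$ of them. Suppose $x_1,\dots,x_j$ have been chosen from the subset, with $j^{k_0}<M$. Each of their averages is at distance less than $1/2$ from at most one point of the subset. So some point $x_{j+1}$ is at distance at least $3/8$ from their convex hull. We obtain $J\ge M^{1/k_0}$ points in this way.

By Hahn–Banach there are functionals $y_j$, bounded by one on $\frac12B+\delta U$, with $\langle y_j,x_j-x_i\rangle\ge3/8$ for $i<j$. They satisfy $\|y_j\|_*\le2$ and $y_j\in\delta^{-1}\operatorname{conv}\{\pm g_w\}$. At least $J/32$ of the numbers $\langle y_j,x_j\rangle$ lie in one interval of length $1/8$. For $i<j$ among these indices,
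$$\|y_i-y_j\|_*\ge\langle y_i-y_j,x_i\rangle\ge1/4 .$$

By F3(b) in $X^*$, each $y_j$ is within $1/10$ of $\delta^{-1}$ times an average of $k_1=O(\delta^{-q'})$ of the $\pm g_w$. Hence $J/32\le(2n)^{k_1}$. It follows that $\exp(O(\delta^{-q'}\log2n))$ translates of $\frac12B+\delta U$ cover $B$.

Apply this successively with $\delta_i=2^{i/2}\delta$, for $0\le i<I=\lceil\log_2(1/\delta)\rceil$. We cover $B$ by translates of
$$\Big(\sum_i2^{-i}\delta_i\Big)U+2^{-I}B\subset5\delta U .$$
The logarithm of their number is $O(\sum_i\delta_i^{-q'}\log2n)=O(\delta^{-q'}\log2n)$. Replace $\delta$ by $\delta/5$. □

**Theorem 3.** *(a) If $q<q'<\infty$ and $\rho\ge1$, Algorithm 2 reaches excess risk $\Delta/\rho$ for $N$ $\Delta$-aligned clients with $O(N^3d^2\rho^{q'})$ bits. The constant depends on $D$ and $q'$.*

*(b) There are absolute constants $c,d_0>0$ such that, for every infinite-dimensional $D$, all $d\ge d_0$ and all $\rho\ge14$,*
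$$C_{\rm aw}(d,\rho)\ge c\,d\min\{(\rho/13)^q,\,2^{d/3}\}.$$
*For $q=\infty$, the minimum is $2^{d/3}$.*

*Proof.* (a) Fix $q''\in(q,q')$. By Lemma 5 we can take $\log|\mathcal C|=O(d\rho^{q''})$.

A $\delta$-approximation of $G_j$ is never deleted from $\mathcal C_j$. After a deletion step, the survivors lie strictly on one side of the old median at $w_k$, so $\mathcal C_j$ has at least halved. There are therefore at most $N\log_2|\mathcal C|+1$ iterations. Each costs $O(Nd+N^2\log2\rho)$ bits, which gives the stated total.

At termination, $|G_j(w_k)-m_j(w_k)|\le3\delta$ for all $j,k$. Let $w^*$ minimize $F$. Since $F=F_k-G_k+\sum_j\pi_jG_j$,
$$F(w_k)\le(F_k-m_k+\bar m)(w_k)+6\delta\le(F_k-m_k+\bar m)(w^*)+6\delta .$$
Averaging with the weights $\pi_k$ gives $\min_kF(w_k)\le F(w^*)+6\delta$. The final selection loses at most $2\delta$.

(b) Put $n=\lfloor d/3\rfloor$ and $J=\lfloor\min\{(\rho/13)^q,2^n\}\rfloor$. Take functions $g_i$ from F3(c), indexed by $\{1,2\}\times[J]\times2^{[n]}$.

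The image of the unit ball of $X$ under $x\mapsto(\langle g_i,x\rangle)_i$ is convex, and its support function is at least $\frac12\|\cdot\|_{p_*}$. So it contains the open $\ell_q$ ball of radius $1/2$. For every set $S$ of $J$ indices there is thus an $x_S$ with
$$\langle g_i,x_S\rangle=\mathbf 1_{i\in S},\qquad\|x_S\|\le3J^{1/q}.$$
Choose $P_0$ and $\tau$ as in Lemma 2 for these vectors. Shift each $g_i$ so that $\mathbb E_{P_0}g_i=0$.

Suppose the parties hold sets $A_1,\dots,A_J\subset[n]$ and $B_1,\dots,B_J\subset[n]$. Give client $k$ the distribution $P_0+\tau x_{S_k}$, where
$$S_1=\{(1,j,A_j):j\le J\},\qquad S_2=\{(2,j,B_j):j\le J\}.$$
The clients are $\Delta$-aligned for $\Delta=3\tau J^{1/q}$, and $\varepsilon=\Delta/\rho<\tau/4$.

The models are the triples $w=(j,A,B)$ with $A\cap B\ne\emptyset$. There are at most $2^d$ of them. The loss $\ell(w,\cdot)=-\frac12(g_{1,j,A}+g_{2,j,B})$ has witness norm at most one, and
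$$F(j,A,B)=-\frac\tau4\big(\mathbf 1_{A=A_j}+\mathbf 1_{B=B_j}\big).$$

If some $A_j$ meets $B_j$, every $\varepsilon$-optimal model equals $(j,A_j,B_j)$ for such a $j$. From its output $(j,A,B)$, client 1 announces $j$ and an element of $A\cap B$. The parties check that this element lies in $A_j\cap B_j$. This decides set intersection on $Jn$ elements with $O(\log Jn)$ extra bits, and F4 finishes the proof. □

Since $q\ge2$, the three theorems give a dichotomy.

**Corollary 1.** *For an infinite-dimensional IPM, exactly one of the following holds.*

1. *The metric is equivalent to an $L_p$ distance between mean embeddings for some $1<p\le2$. For $d\ge d_0$ and $14\le\rho\le2^{d/6}$, both $C_{\rm ag}$ and $C_{\rm aw}$ lie between $\Omega(d\rho^2)$ and $O_D(d\rho^2\log^2\rho)$, and one round attains the upper bound.*
2. *$C_{\rm ag}(d,\rho)=\infty$ for all $d\ge1$ and $\rho>1/2$.*

**Remarks.** In the first case and in the stated range, interaction and knowledge of the loss together save at most a factor $O_D(\log^2\rho)$ in the worst case. Theorems 1 and 2 also apply to finite data domains, where they bound how the cost grows with the domain.

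## VI. Evaluation on Standard Distances

Table I evaluates the two invariants analytically. The restricted domain consists of $M\ge3$ equally spaced points of $[0,1]$, and the full domain is $[0,1]$. In the Schatten row, $D(P,Q)=\|\mathbb E_Pzz^\top-\mathbb E_Qzz^\top\|_{S_r}$, and the two domains are $\mathbb R^M$ and $\ell_2$.

**TABLE I.** $\kappa$ governs task-agnostic cost, and $q$ governs task-aware cost.

| Distance | $\kappa$, restricted | $\kappa$, full | $q$, full |
|---|---|---|---|
| MMD, any kernel | $1$ | $1$ | $2$ |
| $L_r$ distance of CDFs, $1<r\le2$ | $\le1/(r-1)$ | $\le1/(r-1)$ | $2$ |
| Schatten-$r$, $1<r<2$ | $\Theta(M^{1/r-1/2})$ | $\infty$ | $2$ |
| $L_r$ distance of CDFs, $2<r<\infty$ | $\Theta(M^{1/2-1/r})$ | $\infty$ | $r$ |
| Total variation, Wasserstein-1 | $\Theta(\log M)$ | $\infty$ | $\infty$ |
| Kolmogorov | $\Theta(\sqrt M)$ | $\infty$ | $\infty$ |

**Values of $\kappa$.** On $M$ points, the distances between cumulative distribution functions (CDFs) make $X$ a rescaled $\ell_r^{M-1}$. Here $r=1$ is Wasserstein-1 and $r=\infty$ is Kolmogorov. Total variation gives a subspace of $\ell_1^M$ that contains $\ell_1^{\lfloor M/2\rfloor}$. The upper bounds come from identity maps into $L_r$, $\ell_2$, $\ell_{1+1/\ln M}$ or the Frobenius norm.

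For the lower bounds, let $1\le p\le2$. By Khintchine's inequality, $\mathbb E\|\sum_i\sigma_if_i\|_p$ is within absolute constants of $\|(\sum_if_i^2)^{1/2}\|_p$. This lies between $(\sum_i\|f_i\|_p^2)^{1/2}$ and $(\sum_i\|f_i\|_p^p)^{1/p}$. Testing on basis vectors gives
$$c_p(\ell_r^n)=\Omega(n^{1/2-1/r})\ \ (r>2),\qquad c_p(\ell_1^n)=\Omega(n^{1-1/p})=\Omega((p-1)\log n).$$

Applying Khintchine's inequality twice shows that $\sum_{ij}\sigma_i\sigma'_jf_{ij}$ and $\sum_{ij}\sigma_{ij}f_{ij}$ have comparable expected norms in $L_p$. For $n\times n$ matrix units in $S_r$, these norms are $n$ and $\Theta(n^{1/2+1/r})$. Using an off-diagonal block with $n=\lfloor M/2\rfloor$ gives the Schatten bound.

**Values of $q$.** For $1<r<\infty$, the dual of $L_r$ has optimal type $\min\{2,r/(r-1)\}$. For $1<r<2$, the dual of $S_r$ has type $2$ [25]. In the last two rows, $X$ contains every $\ell_1^n$ isometrically, so $q=\infty$ by F3(a).

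## VII. Conclusion

For every IPM, the worst-case cost of exploiting alignment without knowing the task is determined, up to polynomial factors, by the metric's distortion from a mean-embedding distance. When the task is known and the metric is infinite-dimensional, the accuracy exponent is determined by the type of the witness space. MMD minimizes both invariants. This supports the choice of distance and of summary in [2].

The results compare each metric against its own class of losses. They treat the representation as fixed and do not charge for learning it. The hard tasks of Theorem 3 have no convex structure, and particular losses can be much cheaper. The gap between $\kappa^{1/3}$ and $\kappa^2$ remains open, as does the gap between $d$ and $d^2$ in Theorem 3.
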